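# Proximal Causal Learning with One Proxy: Rough Assignment and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel proximal causal learning makes the bridge function unique through a completeness condition imposed only on a reproducing kernel Hilbert space. We ask whether this condition needs the treatment-inducing proxy at all. Let the treatment be continuous and $d$-dimensional, let the bridge have Sobolev smoothness $s$ in the treatment, and let the assignment density have smoothness $t$. If $t>s$, one proxy does not identify the causal effect. If $t<s$, it does so for almost every assignment, with an arbitrary confounder, an unknown proxy mechanism and a noisy outcome. The maximum moment restriction estimator then remains consistent with the second proxy deleted. For proxy kernels of finite rank, we show that the minimax rate is
$$n^{-(s-t)/\Lambda},\qquad \Lambda=\max\Big\{2s+d-\frac{dt}{s},\ \ s+t+d-\frac{dt}{2s}\Big\},$$
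and attain it with a two-scale moment restriction.

## 1 Introduction

The effect of a dose on an outcome is hard to learn from observational records, because whatever determined the dose may also have influenced the outcome. Proximal methods correct for such a hidden confounder $U$ with two measurements of it: an outcome-inducing proxy $W$ and a treatment-inducing proxy $Z$ (Kuroki & Pearl, 2014; Miao et al., 2018a,b). A baseline test result can often serve as $W$. A credible $Z$, which must have no direct effect on the outcome, may not exist.

Mastouri et al. (2021) estimate the effect of a treatment $A$ on an outcome $Y$ by solving $\mathbb E[Y-h(A,W)\mid A,Z]=0$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Uniqueness comes from their Assumption 10, which requires completeness within $\mathcal H$. With $Z$ deleted, it reads
$$\delta\in\mathcal H,\quad \mathbb E[\delta(A,W)\mid A]=0\quad\Longrightarrow\quad\delta(A,W)=0.\tag{1}$$
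This looks impossible, since one function of $a$ must determine a function of $(a,w)$. In $L^2$ it is impossible, as $\delta(a,w)=v(w)-\mathbb E[v(W)\mid A=a]$ shows. But that counterexample need not lie in $\mathcal H$.

Consider a binary proxy, for which the equation becomes
$$\mathbb E[Y\mid a]=h_0(a)+h_1(a)\,\mathbb E[W\mid a].$$
Physiology may make $h_0$ and $h_1$ smooth, while prescribing rules make the mix of patients change irregularly with the dose. Any fine-scale movement of $\mathbb E[Y\mid a]$ then comes from the mix, and comparing it with the movement of $\mathbb E[W\mid a]$ reveals $h_1$. The fine digits of the dose act as the missing proxy.

Earlier single-proxy results restrict the proxy or the outcome. Kuroki & Pearl (2014) and Vollmer et al. (2026) take the law of $W$ given $U$ as known. Park et al. (2024) need a proxy for the untreated potential outcome, Kivva et al. (2023) a linear non-Gaussian model, and Xu & Gretton (2025) a deterministic outcome. Singh & Stewart (2025) allow the confounder distribution to jump at a cutoff, but use two proxies.

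Contrasts in smoothness have been exploited elsewhere. Caetano (2015) detects endogeneity at a bunching point, and Tsyawo (2023) identifies linear models from a nonlinear first stage. Closest to our mechanism is the study of spatial confounding, where fine-scale variation of an exposure identifies a constant regression slope (Paciorek, 2010; Datta & Stein, 2025; Huang, 2026). Here the slope is an unknown function with values in an RKHS, and the regressor is a conditional mean embedding that must itself be learned. Andrews (2017) showed that completeness is generic when an instrument is available.

This paper makes three contributions:

- (a) We locate the smoothness threshold for (1), with no restriction on the confounder.
- (b) We show that the Proxy Maximum Moment Restriction (PMMR) estimator of Mastouri et al. is consistent without $Z$.
- (c) We determine the minimax rate, up to constants, for proxy kernels of finite rank.

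We know of no earlier result that identifies a nonparametric dose-response curve from one proxy with an arbitrary confounder, an unknown mechanism and a noisy outcome. Nor do we know of an earlier minimax rate for this problem.

## 2 Background

The treatment space is $\mathcal A=[0,1]^d$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $\mathcal A$. Constants $c,C>0$ may change between lines and never depend on the sample size or the resolution level. We omit observed covariates.

### 2.1 Causal Inference with One Proxy

The confounder $U$ has an arbitrary law $\nu$ on a Polish space. Given $U=u$, the treatment has a density $\pi(a,u)>0$, which we call the *assignment*. The marginal density of $A$ is $p$. Put $m(a,u)=\mathbb E[Y\mid A=a,U=u]$.

**Assumption 1.** $W\perp\!\!\!\perp A\mid U$ and $|Y|\le1$. Adjusting for $U$ removes all confounding, so that
$$\beta(a):=\mathbb E[Y\mid do(A=a)]=\int m(a,u)\,\nu(du).$$

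As in Mastouri et al., $W$ may affect $Y$. We consider both of their sampling designs. The *joint design* gives $n$ independent copies of $(A,W,Y)$. The *split design* gives $n$ copies of $(A,W)$ and, independently, $n$ copies of $(A,Y)$.

### 2.2 Reproducing Kernel Hilbert Spaces

Let $k_{\mathcal W}$ be a measurable kernel with separable RKHS $\mathcal F$. Let $k_{\mathcal A}$ be a Matérn kernel whose RKHS is the Sobolev space $H^s(\mathcal A)$, with $s>d/2$. Both kernels are bounded by one. We regard an element $\delta$ of $\mathcal H=H^s\otimes\mathcal F$ as a map $a\mapsto\delta(a)\in\mathcal F$.

Let $\mu_W$ and $\mu_{W|a}$ be the marginal and conditional mean embeddings of $W$. Define $\Gamma:\mathcal F\to L^2(\nu)$ by $(\Gamma v)(u)=\mathbb E[v(W)\mid U=u]$, so that $\mu_W=\Gamma^*1$. Put
$$q(a)=p(a)\mu_{W|a},\qquad q_v(a)=\langle v,q(a)\rangle=\int(\Gamma v)(u)\,\pi(a,u)\,\nu(du),$$
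$$(T\delta)(a)=\langle\delta(a),q(a)\rangle=p(a)\,\mathbb E[\delta(A,W)\mid A=a].$$

### 2.3 Estimation Assumptions

We use the latent bridge condition of Miao et al. (2018b), with the bridge in the RKHS.

**Assumption 2.** Some $h\in\mathcal H$ satisfies $\Gamma h(a)=m(a,\cdot)$ for all $a$.

It follows that
$$Th=p\,\mathbb E[Y\mid A=\cdot\,],\qquad\beta(a)=\langle h(a),\mu_W\rangle.\tag{2}$$

Let $\mathcal C^t$ be the Hölder–Zygmund space, which is the usual Hölder space for non-integer $t$. Put $\|q\|_{\mathcal C^t}=\sup_{\|v\|\le1}\|q_v\|_{\mathcal C^t}$.

Let $\mathcal D_\ell$ be the partition of $\mathcal A$ into dyadic cubes of side $2^{-\ell}$, and let $r=\lceil s\rceil$. We write $E_\ell$, $P_\ell$ and $\Pi_\ell$ for the $L^2$ projections onto piecewise polynomials on $\mathcal D_\ell$ of degree at most $0$, $r$ and $2r$, respectively. For $0<t<s$, define
$$[f]_\ell^2=\|f\|_2^2+4^{\ell t}\|f-\Pi_\ell f\|_2^2 .$$

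**Definition 1.** Let $\Sigma$ be a bounded positive semidefinite operator on $\mathcal F$. The assignment is *$t$-rough with parameters $(\Sigma,L)$* if $\|q\|_{\mathcal C^t}\le L$ and, for all $0\le j\le\ell$, $B\in\mathcal D_j$ and $v\in\mathcal F$,
$$\frac{[q_v1_B]_\ell^2}{|B|}\ \ge\ \langle v,\Sigma v\rangle-L\sqrt{(\ell+1)\,2^{-(\ell-j)d}}\ \|v\|^2.\tag{3}$$

This is a local, vector-valued form of the self-similarity condition of Giné & Nickl (2010). The last term means that roughness is needed only on average over many cells. The definition involves nothing but the law of $(A,W)$.

## 3 Kernel Proximal Learning without the Second Proxy

We first settle identification, then give two estimators and relate them. Proofs are in the appendices.

### 3.1 Completeness in the RKHS

**Theorem 1.** *Let the assignment be $t$-rough with parameters $(\Sigma,L)$, where $0<t<s$, and put $\kappa=\min\{s-t,1/10\}$. For all $\delta\in\mathcal H$ and $\ell\ge0$,*
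$$\|\Sigma^{1/2}\delta\|_2\le C\big(2^{\ell t}\|T\delta\|_2+2^{-\kappa\ell}\|\delta\|_{\mathcal H}\big).\tag{4}$$
*If $\mu_W\perp\ker\Sigma$, then the laws of $(A,W)$ and $(A,Y)$ determine $\beta$ among all models satisfying Assumptions 1 and 2.*

Next we show that roughness is typical, in the spirit of prevalence (Hunt, 1994). Let $\psi_Q$ be the smooth wavelet supported in the dyadic cube $Q$ that is constructed in Appendix A.1.

Let $\xi_Q$ be independent copies of a centred random element of $L^2(\nu)$ that is bounded pointwise by one and has an injective covariance operator $S$. An example is $\sum_{i\ge1}\pm2^{-i}f_i$ with independent signs, where $|f_i|\le1$ and the $f_i$ have dense span.

**Theorem 2.** *Let $0<t<s$, and fix any law of $(U,W)$. Let $\pi_0$ be any assignment that is bounded away from zero and whose function $q$ lies in $\mathcal C^t$. For every sufficiently small $\eta>0$,*
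$$\pi(a,u)=\pi_0(a,u)+\eta\sum_{\ell\ge0}2^{-\ell t}\sum_{Q\in\mathcal D_\ell}\xi_Q(u)\psi_Q(a)\tag{5}$$
*is an assignment. Almost surely it is $t$-rough with $\Sigma=\eta^2\Gamma^*S\Gamma$ and some finite $L$. On that event:*

1. *$\beta$ is identified for every outcome mechanism satisfying Assumptions 1 and 2.*
2. *If $\Gamma$ is injective, the completeness condition (1) holds.*

The exceptional null set does not depend on the outcome mechanism, which may be chosen adversarially after $\pi$. A condition on $\Gamma$ is unavoidable in the second statement: if $\Gamma v=0$ and $v(W)\ne0$, then completeness fails with any valid $Z$ as well.

On the other side of the threshold, identification fails.

**Theorem 3.** *Suppose that $\mu_{W|A}$ and $\mu_W$ are linearly independent with positive probability, and that one of the following holds:*

- *$q_v\in H^s$ for every $v$, as is the case when $q\in\mathcal C^t$ with $t>s$;*
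- *$\langle v,\mu_{W|\cdot}\rangle\in H^s$ for every $v$.*

*Then (1) fails, and two outcome mechanisms satisfying Assumptions 1 and 2 give the same law of $(A,Y)$ but different curves $\beta$. If $W$ has conditional densities $p(w|u)\ge c\varrho(w)$ for some probability density $\varrho$, the two mechanisms can be chosen to give the same law of $(A,W,Y)$.*

### 3.2 Proxy Maximum Moment Restriction

Deleting $Z$ from PMMR and setting the penalty to $1/n$ gives
$$\hat h=\arg\min_{f\in\mathcal H}\ \frac1{n^2}\sum_{i,i'}\big(Y_i-f(A_i,W_i)\big)\big(Y_{i'}-f(A_{i'},W_{i'})\big)k_{\mathcal A}(A_i,A_{i'})+\frac1n\|f\|_{\mathcal H}^2 .$$
The estimated curve is $\hat\beta(a)=n^{-1}\sum_i\hat h(a,W_i)$. No knowledge of $t$ is used.

**Theorem 4.** *Under Assumptions 1 and 2 and the conditions of Theorem 1, including $\mu_W\perp\ker\Sigma$, we have $\|\hat\beta-\beta\|_2\to0$ in probability. If $\langle v,\mu_W\rangle^2\le C\langle v,\Sigma v\rangle$ for all $v$, then $\|\hat\beta-\beta\|_2=O_p(n^{-\vartheta})$, where $\vartheta>0$ depends only on $(s,t,d)$.*

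The second condition holds in the example before Theorem 2 when $f_1=1$. One proxy then gives a polynomial rate whose exponent does not depend on the dimensions of $U$ and $W$, with no source condition on $h$.

### 3.3 Two-Scale Moment Restriction

Now let $D=\dim\mathcal F$ satisfy $2\le D<\infty$. This covers categorical proxies, and polynomial kernels on bounded continuous proxies. The confounder is still arbitrary. Let $\mathcal P(t,L)$ be the set of models that satisfy Assumptions 1 and 2 with $\|h\|_{\mathcal H}\le L$ and $p\le L$, and are $t$-rough with parameters $(L^{-1}I,L)$.

**Test kernel.** We compare doses at a fine level $\ell$ and pool the comparisons at a coarser level $j$. With $\Lambda$ as in the abstract, put
$$\ell=\lceil\Lambda^{-1}\log_2n\rceil,\qquad j=\lceil\ell(1-t/s)\rceil,\qquad K=\Pi_j+4^{\ell t}(\Pi_{\ell+\ell_0}-\Pi_\ell).$$
Here $\ell_0$ is a constant fixed in Lemma 2. We write $K(a,a')$ for the integral kernel of $K$.

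**Estimator.** For $B\in\mathcal D_j$, take a basis of the $\mathcal F$-valued polynomials of degree at most $r$ on $B$ that is orthonormal for $|B|^{-1}\int_B$. Extend it by zero outside $B$, and collect it in a vector $e_B(a,w)$. From disjoint parts of the data, form two samples $\mathcal S_1,\mathcal S_2$ of $(A,W)$ and one sample $\mathcal S_3$ of $(A,Y)$, each of size $n'=\lfloor n/3\rfloor$. Compute
$$\hat G_B=\frac1{|B|n'^2}\sum_{i\in\mathcal S_1,\ i'\in\mathcal S_2}e_B(A_i,W_i)\,K(A_i,A_{i'})\,e_B(A_{i'},W_{i'})^\top,$$
$$\hat b_B=\frac1{|B|n'^2}\sum_{i\in\mathcal S_1,\ i'\in\mathcal S_3}e_B(A_i,W_i)\,K(A_i,A_{i'})\,Y_{i'}.$$
Let $\hat\theta_B$ minimize $|\hat b_B-\hat G_B\theta|$ over $|\theta|\le L$. Set $\hat h=\sum_B\hat\theta_B^\top e_B$, and obtain $\hat\beta(a)$ by averaging $\hat h(a,W_i)$ over $\mathcal S_1$.

**Theorem 5.** *Let $0<t<s$, and let $L$ exceed a constant depending only on $t$, $d$ and the kernels. In both designs,*
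$$\inf_{\hat\beta}\ \sup_{\mathcal P(t,L)}\big(\mathbb E\|\hat\beta-\beta\|_2^2\big)^{1/2}\asymp n^{-(s-t)/\Lambda},$$
*and the two-scale estimator attains this rate. Explicitly:*

1. *If $t\le 2s^2/(2s+d)$, then $\Lambda=\Lambda_1:=2s+d-dt/s$.*
2. *If $t\ge 2s^2/(2s+d)$, then $\Lambda=\Lambda_2:=s+t+d-dt/(2s)$.*

A rougher assignment makes the problem easier. As $t\downarrow0$, the exponent tends to $s/(2s+d)$, that of regression without confounding. For a scalar dose with $s=2$ and an assignment of Brownian roughness $t=1/2$, the rate is $n^{-6/19}$, against $n^{-2/5}$ in a randomized trial.

### 3.4 Connection with Two-Stage Estimation

The two-scale estimator solves a split-sample version of the PMMR normal equations, with a test kernel that amplifies one band of frequencies. It is also a two-stage method in the manner of Angrist & Krueger (1995), with $\mathcal S_1$ used to learn the instruments. The exponent $\Lambda_2$ is the cost of learning many weak instruments.

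Mastouri et al. analyse their own two-stage method under their Assumption 12, which without $Z$ says that $\mu_{W|\cdot}\in\mathcal H$. By Theorem 3, this rules out (1) for an informative proxy. Thus one proxy can suffice only when the first stage is misspecified in their sense.

## 4 Examples

We give two analytical examples in which a few jumps replace roughness at every dose.

### 4.1 Dose bands and the Gaussian kernel

Replace $k_{\mathcal A}$ by the Gaussian kernel, which Mastouri et al. use in their experiments. Suppose that $\pi(\cdot,u)$ is constant on each of finitely many boxes $B_i$ that partition $\mathcal A$. Then $q$ equals a constant $q_i$ on $B_i$.

If $T\delta=0$, the analytic function $\langle\delta(\cdot),q_i\rangle$ vanishes on $B_i$, and hence everywhere. Since $\mu_W=\sum_i|B_i|q_i$, we obtain $\langle\delta,\mu_W\rangle\equiv0$. So every such assignment identifies $\beta$.

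### 4.2 A single prescribing threshold

Let $d=1$, let $U$ and $W$ be binary, and let $\Gamma$ be invertible. Assume in addition that $W\perp\!\!\!\perp Y\mid A,U$. Suppose that $\mathbb P(W=1\mid a)$ jumps at a point $a_0$ where the two values $m(a_0,u)$ differ. For every $v$,
$$\mathbb E[Yv(W)\mid a]=\langle\Theta(a)v,\mu_{W|a}\rangle,\qquad\Theta(a)=\Gamma^{-1}\operatorname{diag}\big(m(a,\cdot)\big)\Gamma .$$
The map $\Theta$ is continuous, and the two one-sided limits of $\mu_{W|a}$ at $a_0$ are linearly independent. They therefore determine $\Theta(a_0)$.

We now use the eigendecomposition of Kuroki & Pearl (2014). The eigenvectors of $\Theta(a_0)$, scaled to sum to the constant function one, are $v_u=\Gamma^{-1}1_{\{u\}}$. They give
$$\nu(\{u\})=\mathbb E\,v_u(W),\qquad m(a,u)=\frac{\mathbb E[Yv_u(W)\mid a]}{\mathbb E[v_u(W)\mid a]}.$$
In the joint design, one jump thus identifies the whole curve.

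## 5 Conclusion

Completeness in a tensor product RKHS can hold with no treatment-inducing proxy. It does so for typical assignments that are rougher than the bridge, and fails for smoother ones. The exclusion restriction on $Z$ is replaced by a different substantive assumption, namely that the outcome does not respond to the fine structure of the dose. Familiar smooth assignment models, such as Gaussian ones, lie on the unidentified side.

Three questions remain. Our exact rate requires a proxy kernel of finite rank, and the exponent in Theorem 4 is not claimed to be sharp. The two-scale estimator is tuned with $(s,t,L)$, and we have not studied adaptation. Finally, our joint-design lower bound lets $W$ affect $Y$, and Section 4.2 suggests that excluding this edge may allow faster rates.

## A Completeness Conditions

### A.1 Wavelets and standard facts

Take a compactly supported tensor-product Daubechies wavelet $\Psi$ of class $C^{r+1}$ that is orthogonal to polynomials of degree at most $2r$. Given a finite number of indices $u$, choose an integer $i_0$ and distinct integer vectors $z_u$ such that each $\psi_u=c\,\Psi(2^{i_0}\cdot-z_u)$ is supported in $(0,1)^d$. Normalize so that $\int\psi_u^2=1$.

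For $Q\in\mathcal D_\ell$ with lower corner $a_Q$, put $\psi_{u,Q}=\psi_u(2^\ell(\cdot-a_Q))$ and $\psi_Q=\psi_{1,Q}$. These functions are multiples of distinct members of one wavelet basis, so they are mutually orthogonal. Also $\int\psi_{u,Q}^2=|Q|$ and $\Pi_\ell\psi_{u,Q}=0$.

We use the following facts, for $0<t<s$ (Cohen, 2003; Runst & Sickel, 1996).

- **(F1)** $\|f-P_\ell f\|_\infty\le C2^{-\ell t}\|f\|_{\mathcal C^t}$.
- **(F2)** $\|f-P_\ell f\|_2\le C2^{-\ell s}\|f\|_{H^s}$. Since $s>1/2$, also $\|f-E_\ell f\|_2\le C2^{-\ell/2}\|f\|_{H^s}$.
- **(F3)** If $f_\ell=\sum_{Q\in\mathcal D_\ell}c_Q\psi_{u,Q}$ with $|c_Q|\le1$, then $\|f_\ell\|_\infty\le C$, $\|f_\ell\|_{H^s}\le C2^{\ell s}$ and $\|\sum_\ell2^{-\ell t}f_\ell\|_{\mathcal C^t}\le C$.
- **(F4)** $\|fg\|_{H^s}\le C(\|f\|_{H^s}\|g\|_\infty+\|f\|_\infty\|g\|_{H^s})$.

Facts (F1) and (F2) extend to $\mathcal F$-valued functions with the same constants. For (F1), test against unit vectors. For (F2), sum over an orthonormal basis.

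Note also that $[f]_\ell^2=\sum_{B\in\mathcal D_j}[f1_B]_\ell^2$ whenever $j\le\ell$. Summing (3) over $B$ therefore gives, for every $f$ that is constant on the cubes of $\mathcal D_j$,
$$[Tf]_\ell^2\ge\|\Sigma^{1/2}f\|_2^2-L\sqrt{(\ell+1)2^{-(\ell-j)d}}\,\|f\|_2^2.\tag{6}$$

**Lemma 1.** *For every square-integrable $f:\mathcal A\to\mathcal F$ and every $\ell$,*
$$[Tf]_\ell\le C\|q\|_{\mathcal C^t}\big(\|f\|_2+2^{\ell t}\|f-P_\ell f\|_2\big).$$

*Proof.* Clearly $\|Tf\|_2\le\|q\|_\infty\|f\|_2$. Write
$$Tf=\langle P_\ell f,P_\ell q\rangle+\langle P_\ell f,q-P_\ell q\rangle+\langle f-P_\ell f,q\rangle .$$
The first term is a piecewise polynomial of degree at most $2r$, so $I-\Pi_\ell$ annihilates it. By (F1), the second has norm at most $C2^{-\ell t}\|q\|_{\mathcal C^t}\|f\|_2$. The third has norm at most $\|q\|_\infty\|f-P_\ell f\|_2$. ∎

### A.2 Proof of Theorem 1

Put $j=\lfloor\ell/2\rfloor$ and $\bar\delta=E_j\delta$. By (F2), $\|\delta-\bar\delta\|_2\le C2^{-\ell/4}\|\delta\|_{\mathcal H}$. Since $P_\ell\bar\delta=\bar\delta$, Lemma 1 and (F2) give
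$$[T\bar\delta]_\ell\le[T\delta]_\ell+[T(\delta-\bar\delta)]_\ell\le2^{\ell t+1}\|T\delta\|_2+C\big(2^{-\ell/4}+2^{-\ell(s-t)}\big)\|\delta\|_{\mathcal H}.$$
By (6),
$$\|\Sigma^{1/2}\bar\delta\|_2\le[T\bar\delta]_\ell+C(\ell+1)^{1/4}2^{-\ell/8}\|\delta\|_2 .$$
Adding $\|\Sigma^{1/2}(\delta-\bar\delta)\|_2\le C2^{-\ell/4}\|\delta\|_{\mathcal H}$ proves (4).

Two models with the same laws of $(A,W)$ and $(A,Y)$ have the same $T$ and $\mu_W$. By (2), the difference $\delta$ of their bridges satisfies $T\delta=0$. Letting $\ell\to\infty$ in (4) shows that $\delta(a)\in\ker\Sigma$ for almost every $a$, and by continuity for every $a$. Hence $\langle\delta(a),\mu_W\rangle=0$, and the two curves agree. ∎

### A.3 Proof of Theorem 2

The perturbation in (5) is bounded by $C\eta$ and integrates to zero in $a$. So $\pi$ is an assignment for small $\eta$, and $q\in\mathcal C^t$ by (F3).

For $Q\in\mathcal D_\ell$, orthogonality of the wavelets gives
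$$x_Q:=\frac{2^{\ell t}}{|Q|}\int q\,\psi_Q=x_Q^0+\eta\,\Gamma^*\xi_Q .$$
Here $x_Q^0$ comes from $\pi_0$, is deterministic, and is bounded by (F1). Thus the $x_Q$ are independent and uniformly bounded, with $\mathbb E[x_Q\otimes x_Q]\succeq\Sigma$.

Since $\Pi_\ell\psi_Q=0$, the Cauchy–Schwarz inequality gives $[q_v1_Q]_\ell^2\ge|Q|\langle v,x_Q\rangle^2$. A cube $B\in\mathcal D_j$ contains $k=2^{(\ell-j)d}$ cubes of $\mathcal D_\ell$, so
$$\frac{[q_v1_B]_\ell^2}{|B|}\ge\langle v,X_{B,\ell}\,v\rangle,\qquad X_{B,\ell}=\frac1k\sum_{Q\subset B}x_Q\otimes x_Q .$$

The mean of $k$ independent centred Hilbert-space variables bounded by $b$ has norm above $x$ with probability at most $2e^{-kx^2/(2b^2)}$ (Pinelis, 1994, Theorem 3.5). In the Hilbert–Schmidt norm, this gives
$$\mathbb P\Big(\|X_{B,\ell}-\mathbb EX_{B,\ell}\|_{\rm HS}>L\sqrt{(\ell+1)/k}\Big)\le2e^{-cL^2(\ell+1)}.$$
There are at most $2^{\ell d+1}$ dyadic cubes of level at most $\ell$. So (3) fails somewhere with probability at most $\sum_\ell2^{\ell d+2}e^{-cL^2(\ell+1)}$, which tends to zero as $L\to\infty$. This proves that $\pi$ is almost surely $t$-rough.

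Since $S$ is injective, $\ker\Sigma=\ker\Gamma$, which is orthogonal to $\mu_W=\Gamma^*1$. Both statements now follow from Theorem 1. ∎

### A.4 Proof of Theorem 3

Write $\mu_v(a)=\langle v,\mu_{W|a}\rangle$. By linear independence and separability, there are $v_1,v_2\in\mathcal F$ such that
$$\mu_{v_2}(a)\langle v_1,\mu_W\rangle-\mu_{v_1}(a)\langle v_2,\mu_W\rangle\ne0$$
on a set of positive probability. Take $g_i=p\mu_{v_i}$ under the first hypothesis and $g_i=\mu_{v_i}$ under the second. Then $\delta=g_2v_1-g_1v_2$ belongs to $\mathcal H$, satisfies $T\delta=0$, and has $\langle\delta,\mu_W\rangle\not\equiv0$. So (1) fails.

For small $\epsilon\ge0$, let $Y\in\{-1,1\}$ have $\mathbb E[Y\mid a,u,w]=\epsilon(\Gamma\delta(a))(u)$. The bridge is $\epsilon\delta$ and the curve is $\epsilon\langle\delta,\mu_W\rangle$. Yet $\mathbb E[Y\mid A]=0$ for every $\epsilon$.

Under the density condition, use instead
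$$\mathbb E[Y\mid a,u,w]=\epsilon(\Gamma\delta(a))(u)\,\frac{\varrho(w)}{p(w|u)}.$$
This is bounded by one for small $\epsilon$ and leaves $m$ unchanged. For every bounded $F$,
$$\mathbb E[YF(A,W)]=\epsilon\iint F(a,w)\,\varrho(w)\,(T\delta)(a)\,dw\,da=0 .$$
So $Y$ is a fair coin independent of $(A,W)$, whatever the value of $\epsilon$. ∎

## B Proxy Maximum Moment Restriction: Proof of Theorem 4

**Step 1: the moment residual.** Define $J:\mathcal H\to H^s$ by $Jf=\mathbb E[f(A,W)k_{\mathcal A}(A,\cdot)]$. Let $\hat J$ be its empirical version, and put $\hat y=n^{-1}\sum_iY_ik_{\mathcal A}(A_i,\cdot)$. Both are means of bounded independent variables, and $\mathbb E\hat y=Jh$. Hence $\|\hat J-J\|_{\rm HS}$ and $\|\hat y-Jh\|$ are $O_p(n^{-1/2})$.

The objective equals $\|\hat y-\hat Jf\|^2+n^{-1}\|f\|_{\mathcal H}^2$, and its value at $h$ is $O_p(1/n)$. Therefore $\|\hat h\|_{\mathcal H}=O_p(1)$ and $\|\hat y-\hat J\hat h\|=O_p(n^{-1/2})$. For $\delta=\hat h-h$, we conclude that
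$$\|\delta\|_{\mathcal H}=O_p(1),\qquad\sup_{\|\chi\|_{H^s}\le1}\int\chi\,T\delta=\|J\delta\|=O_p(n^{-1/2}).$$

**Step 2: the conditional residual.** Put $\alpha=\frac12\min\{t,\,s-d/2,\,1\}$. By Sobolev embedding, $T\delta=\langle\delta,q\rangle$ is $\alpha$-Hölder with norm $O_p(1)$.

For $a\in\mathcal A$ and $\epsilon\le1$, choose a smooth probability density $\chi$ supported in a cube of side $\epsilon$ in $\mathcal A$ that contains $a$, with $\|\chi\|_{H^s}\le C\epsilon^{-s-d/2}$. Testing against $\chi$ gives
$$\|T\delta\|_\infty=O_p\big(\epsilon^\alpha+\epsilon^{-s-d/2}n^{-1/2}\big).$$
Balancing the terms gives $\|T\delta\|_\infty=O_p(n^{-\alpha/(2\alpha+2s+d)})$. Optimizing $\ell$ in (4) then yields
$$\|\Sigma^{1/2}\delta\|_2=O_p(n^{-\vartheta}),\qquad\vartheta=\frac{\kappa}{\kappa+t}\cdot\frac{\alpha}{2\alpha+2s+d}.$$

**Step 3: the causal effect.** Uniformly in $a$, we have $\hat\beta-\beta=\langle\delta,\mu_W\rangle+O_p(n^{-1/2})$. The rate follows at once under the second condition of the theorem.

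If only $\mu_W\perp\ker\Sigma$, then $\mu_W$ lies in the closure of the range of $\Sigma^{1/2}$. For every $z\in\mathcal F$,
$$\|\langle\delta,\mu_W\rangle\|_2\le\|z\|\,\|\Sigma^{1/2}\delta\|_2+\|\mu_W-\Sigma^{1/2}z\|\,\|\delta\|_2 .$$
The first term is $o_p(1)$. The second is an arbitrarily small multiple of an $O_p(1)$ variable. ∎

## C Two-Scale Moment Restriction: Upper Bound in Theorem 5

Write $N=2^\ell$ and $M=2^j$, so that $N^\Lambda\asymp n$ and $M\asymp N^{1-t/s}$. All bounds below are uniform over $\mathcal P(t,L)$.

The operator $K$ is positive semidefinite and commutes with multiplication by $1_B$ for $B\in\mathcal D_j$. Its two projections have orthogonal ranges. Hence
$$[f]_\ell^2-\langle f,Kf\rangle=\|f-\Pi_jf\|_2^2+N^{2t}\|f-\Pi_{\ell+\ell_0}f\|_2^2\ge0,\tag{7}$$
$$\|Kf\|_2^2\le N^{2t}[f]_\ell^2,\qquad\iint_{B\times B}K(a,a')^2\,da\,da'\le CN^{4t+d}|B|.\tag{8}$$
The last bound holds because, on $B$, the operator has norm at most $N^{2t}$ and rank at most $CN^d|B|$.

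**Lemma 2.** *For a large enough constant $\ell_0$ and all large $n$, every $f$ with $P_jf=f$ satisfies $\langle Tf,KTf\rangle\ge\|f\|_2^2/(2L)$.*

*Proof.* Put $i=\lfloor(j+\ell)/2\rfloor$ and $\bar f=E_if$. Both $i-j$ and $\ell-i$ grow linearly in $\ell$. Equivalence of norms on polynomials gives
$$\|f-\bar f\|_2\le C2^{j-i}\|f\|_2=o(1)\|f\|_2 .$$
By (6) at levels $(i,\ell)$, we have $[T\bar f]_\ell^2\ge(L^{-1}-o(1))\|\bar f\|_2^2$. By Lemma 1, $[T(f-\bar f)]_\ell=o(1)\|f\|_2$. So $[Tf]_\ell^2\ge(L^{-1}-o(1))\|f\|_2^2$.

Lemma 1 at levels $j$ and $\ell+\ell_0$ bounds the difference (7), evaluated at $Tf$, by $C(4^{-jt}+4^{-\ell_0t})\|f\|_2^2$. This constant $C$ does not depend on $\ell_0$. Choose $\ell_0$ with $C4^{-\ell_0t}\le1/(4L)$. ∎

**Error decomposition.** Let $G_B=\mathbb E\hat G_B$ and $b_B=\mathbb E\hat b_B$. Their entries are $|B|^{-1}\langle Te,KTe'\rangle$ and $|B|^{-1}\langle Te,KTh\rangle$, where $e,e'$ range over the components of $e_B$. These components are uniformly bounded and fixed in number, and Lemma 1 gives $[Te]_\ell^2\le C|B|$. By Lemma 2, $G_B\succeq I/(2L)$.

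Write $P_jh=\sum_B\theta_B^\top e_B$. Then $|\theta_B|\le\|h\|_\infty\le L$, so $\theta_B$ is feasible and
$$|\hat G_B(\hat\theta_B-\theta_B)|\le2|\hat b_B-\hat G_B\theta_B|.$$
Since $|\hat\theta_B-\theta_B|\le2L$, it follows that
$$|\hat\theta_B-\theta_B|\le C\big(|b_B-G_B\theta_B|+|\hat b_B-b_B|+\|\hat G_B-G_B\|\big).\tag{9}$$

**Bias.** By Cauchy–Schwarz for $K$ and (7),
$$|b_B-G_B\theta_B|^2\le C|B|^{-1}[1_BT(h-P_jh)]_\ell^2.$$
Summing over $B$ and using Lemma 1 and (F2),
$$\sum_B|B|\,|b_B-G_B\theta_B|^2\le C\big(M^{-2s}+N^{-2(s-t)}\big).$$

**Variance.** Each entry of $\hat G_B$ and $\hat b_B$ is a two-sample U-statistic with kernel $|B|^{-1}F\,K(A,A')\,F'$. Here $F$ and $F'$ are bounded functions of the two observations, vanishing when the treatment lies outside $B$. Put $f=p\,\mathbb E[F\mid A=\cdot]$, and define $f'$ likewise. The Hoeffding decomposition and $p\le L$ bound the variance by
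$$\frac C{|B|^2}\Big(\frac{\|Kf\|_2^2+\|Kf'\|_2^2}{n}+\frac1{n^2}\iint_{B\times B}K^2\Big).$$
Each of $f,f'$ is either some $Te$ or $1_BTh$. Lemma 1 and (F2) give $\sum_B[1_BTh]_\ell^2=[Th]_\ell^2\le C$. Using (8) and $|B|=M^{-d}$, we obtain
$$\sum_B|B|\,\mathbb E\big(|\hat b_B-b_B|^2+\|\hat G_B-G_B\|^2\big)\le C\Big(\frac{N^{2t}M^d}{n}+\frac{N^{4t+d}M^d}{n^2}\Big).$$

**Final step.** Combine these bounds with (9), (F2) and $\|\hat h-P_jh\|_2^2=\sum_B|B|\,|\hat\theta_B-\theta_B|^2$. Substituting $M\asymp N^{1-t/s}$ gives
$$\mathbb E\|\hat h-h\|_2^2\le CN^{-2(s-t)}\Big(1+\frac{N^{\Lambda_1}}n+\frac{N^{2\Lambda_2}}{n^2}\Big)\le Cn^{-2(s-t)/\Lambda}.$$
Let $\hat\mu_W$ be the empirical embedding from $\mathcal S_1$. Then
$$\hat\beta-\beta=\langle\hat h-h,\hat\mu_W\rangle+\langle h,\hat\mu_W-\mu_W\rangle,$$
where $\|\hat\mu_W\|\le1$ and $\mathbb E\|\hat\mu_W-\mu_W\|^2\le C/n$. This proves the upper bound. ∎

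## D Lower Bound in Theorem 5

A joint sample of size $2n$ yields a split sample of size $n$, so it suffices to treat the joint design. We apply Assouad's lemma to mixtures over random signs, a device used by Robins et al. (2009) and Kennedy et al. (2024). The alternatives are the null directions of Theorem 3, built from the smooth part of the assignment. We write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### D.1 A Hellinger bound

**Lemma 3.** *Let $F$ be a probability measure. Let $x,z$ be functions such that $1,x,z$ are orthogonal in $L^2(F)$, with $|x|\le\bar x$, $|z|\le\bar z$ and $\bar z\le\bar x\le1/4$. For $\tau=\pm1$, put*
$$R_\tau=\frac12\sum_{\omega=\pm1}\big((1+\omega x+\omega\tau z)F\big)^{\otimes k}.$$
*Then $d_H^2(R_1,R_{-1})\le Ck\bar z^2\min\{1,k\bar x^2\}$.*

*Proof.* For fixed $\omega$, the two one-observation densities are at least $1/2$ and differ by at most $2\bar z$. Subadditivity over products and joint convexity give $d_H^2\le2k\bar z^2$.

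Now suppose $k\bar x^2\le1$. By the arithmetic–geometric mean inequality, the density of $R_\tau$ with respect to $F^{\otimes k}$ is at least $(1-4\bar x^2)^{k/2}\ge e^{-4}$. Expanding the products, the difference of the two densities is
$$2\sum_{I,I'}\ \prod_{i\in I}x_i\prod_{i\in I'}z_i,$$
where the sum is over disjoint sets $I,I'\subset\{1,\dots,k\}$, both of odd size. The terms are orthogonal, so the squared norm of the difference is at most
$$4\sinh(k\bar x^2)\sinh(k\bar z^2)\le Ck^2\bar x^2\bar z^2 .$$
Dividing by the lower bound on the densities completes the proof. ∎

### D.2 The models

Keep $\ell,j,N,M$ as in Appendix C, and let $n$ be large.

**Proxy.** Choose points $w_1,\dots,w_D$ whose features form a basis of $\mathcal F$. Let $U$ be uniform on $\{1,\dots,D\}$, and let
$$\mathbb P(W=w_i\mid U=u)=\gamma_{ui}:=\frac1{2D}+\frac12\,1\{i=u\}.$$
Then $\Gamma$ is invertible.

**Assignment.** Put $\pi_0(a,u)=1+(a_1-\frac12)(1\{u=1\}-1\{u=2\})$, where $a_1$ is the first coordinate of $a$. Fix $\eta>0$ with $\eta\max_u\|\psi_u\|_\infty\sum_{i\ge0}2^{-it}\le1/16$. Define
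$$\tilde\pi(\cdot,u)=\pi_0(\cdot,u)+\eta\sum_{i<\ell}2^{-it}\sum_{Q\in\mathcal D_i}\psi_{u,Q},\qquad\rho(\cdot,u)=\eta\sum_{i\ge\ell}2^{-it}\sum_{Q\in\mathcal D_i}\psi_{u,Q}.$$
For signs $(\omega_Q)_{Q\in\mathcal D_\ell}$, let $\omega(a)=\omega_Q$ on $Q$, and set $\pi^\omega=\tilde\pi+\omega\rho$.

Each $\pi^\omega$ is an assignment with values in $[7/16,2]$. It differs from $\pi_0$ by a wavelet series with coefficients $\pm\eta2^{-it}$, so $\|q\|_{\mathcal C^t}\le C$ by (F3). At every level $i$ and for every $Q\in\mathcal D_i$, Bessel's inequality gives
$$\frac{[q_v1_Q]_i^2}{|Q|}\ge\frac{\eta^2}{D^2}\sum_u(\Gamma v)(u)^2\ge c\|v\|^2 .$$
Thus every $\pi^\omega$ is $t$-rough with parameters $(L^{-1}I,L)$ once $L$ is large.

**Outcome.** Let $\mathcal B$ be the set of cubes of $\mathcal D_j$ contained in $\{a_1\ge3/4\}$. For signs $(\tau_B)_{B\in\mathcal B}$, put $\varphi_\tau=\sum_{B\in\mathcal B}\tau_B\psi_B$. Define
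$$\zeta(a,1)=\tilde\pi(a,2),\qquad\zeta(a,2)=-\tilde\pi(a,1),\qquad\zeta(a,u)=0\quad(u>2),$$
so that $\sum_u\zeta(a,u)\tilde\pi(a,u)=0$.

Put $\epsilon=c_0N^{-(s-t)}$ with $c_0\le1$ to be chosen, and set $m^\tau=\epsilon\varphi_\tau\zeta$. By (F3) and (F4), the bridge $h=\Gamma^{-1}m^\tau$ satisfies
$$\|h\|_{\mathcal H}\le C\epsilon(M^s+N^{s-t})\le C.$$
Let $Y\in\{-1,1\}$ have
$$\mathbb E[Y\mid a,u,w_i]=\frac{m^\tau(a,u)}{D\gamma_{ui}}.$$
This is at most $C\epsilon\le1$ in absolute value, and averages over $W$ to $m^\tau(a,u)$. So all the models $P_{\omega,\tau}$ belong to $\mathcal P(t,L)$ for large $L$.

**Separation.** The causal curve is
$$\beta^\tau=\frac{\epsilon}{D}\,\varphi_\tau\,\big(\tilde\pi(\cdot,2)-\tilde\pi(\cdot,1)\big),$$
which does not depend on $\omega$. On $\{a_1\ge3/4\}$, the last factor has absolute value at least $3/8$. Flipping $\tau_B$ therefore changes $\beta^\tau$ only on $B$, and by at least $c\epsilon^2|B|$ in squared $L^2$ norm.

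### D.3 Final step

The density of $P_{\omega,\tau}$ at $(a,w_i,y)$ is $\frac1{2D}\sum_u\pi^\omega(a,u)\big(\gamma_{ui}+y\,m^\tau(a,u)/D\big)$. Since $\sum_u\zeta\tilde\pi=0$, this equals
$$f_0+\frac{\omega(a)}{2D}\sum_u\rho(a,u)\gamma_{ui}+\frac{\omega(a)\,\varphi_\tau(a)\,\epsilon y}{2D^2}\sum_u\rho(a,u)\zeta(a,u),$$
where $f_0=\frac1{2D}\sum_u\tilde\pi(a,u)\gamma_{ui}\ge c$.

On a cell $Q\in\mathcal D_\ell$ inside $B\in\mathcal B$, the density thus has the form $f_0(1+\omega_Qx+\omega_Q\tau_Bz)$, with $|x|\le CN^{-t}$ and $|z|\le C\epsilon N^{-t}$. The functions $f_0$ and $x$ do not depend on $y$, the function $z$ is odd in $y$, and $\int_Q\rho(\cdot,u)=0$. So $1,x,z$ are orthogonal under $f_0$ conditioned on $Q$. The identity $\int_Q\rho(\cdot,u)=0$ also shows that the probability of each cell does not depend on $(\omega,\tau)$. That probability is at most $2N^{-d}$.

Let $\bar P_\tau$ be the average of $P_{\omega,\tau}^{\otimes n}$ over independent uniform signs $\omega_Q$. Condition on the cells into which the $n$ treatments fall, and let $n_Q$ be the cell counts. These cell labels have the same law for all $\tau$. Given them, $\bar P_\tau$ is a product over cells, and the factors inside $B\in\mathcal B$ are mixtures of the form in Lemma 3.

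Since $\Lambda>d$, we have $n\ge N^d$ for large $n$. Hence $\mathbb En_Q\le2nN^{-d}$ and $\mathbb En_Q^2\le Cn^2N^{-2d}$. If $\tau$ and $\tau'$ differ in one coordinate, only $(N/M)^d$ cells are affected, and Lemma 3 gives
$$d_H^2(\bar P_\tau,\bar P_{\tau'})\le C\Big(\frac NM\Big)^d\epsilon^2\min\Big\{\frac n{N^{d+2t}},\frac{n^2}{N^{2d+4t}}\Big\}\le Cc_0^2\min\Big\{\frac n{N^{\Lambda_1}},\frac{n^2}{N^{2\Lambda_2}}\Big\}\le Cc_0^2 .$$
Choose $c_0$ so that this is at most one. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\tau$ then misclassifies an expected fraction of at least $\frac12(1-\sqrt3/2)$ of the coordinates under some $\bar P_\tau$.

Given any $\hat\beta$, estimate $\tau_B$ by the sign whose curve is nearer to $\hat\beta$ in $L^2(B)$. By the separation bound, each error costs at least $c\epsilon^2|B|$. The cubes of $\mathcal B$ have total volume $1/4$, and $\beta^\tau$ does not depend on $\omega$. Therefore
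$$\sup_{\omega,\tau}\ \mathbb E\|\hat\beta-\beta^\tau\|_2^2\ge c\,\epsilon^2\asymp n^{-2(s-t)/\Lambda}.\qquad∎$$
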